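# Growth Factors of Rank-One Matrix Pursuit for Low Rank Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal rank-one matrix pursuit (OR1MP) and its economic version (EOR1MP) fit the observed entries of a matrix at the same guaranteed linear rate. In this paper, we ask how large the matrices they return can be. We compare the nuclear norm of the output with the least nuclear norm of a completion. For OR1MP, the worst-case ratio after $k$ iterations is exactly $2^k-1$. Moreover, OR1MP can predict an entry exponentially large in the dimension for a rank-one matrix with entries in $(0,1]$ that nuclear norm minimization recovers exactly. For EOR1MP, the worst-case ratio is polynomial in the smaller dimension $n$: it lies between $n^{1/2-o(1)}$ and $O(n^5)$. Finally, restricting the range of the two economic weights preserves the convergence rate and the storage cost, and lowers the ratio to $3+\ln n$. This last bound is sharp up to a constant factor.

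**Key words.** Matrix completion, matching pursuit, nuclear norm, growth factor, implicit regularization

## 1. Introduction

In low rank matrix completion, we see the entries of $Y\in\mathbb R^{n\times m}$ on an index set $\Omega$ and wish to predict the others. Write $A_\Omega$ for the matrix that agrees with $A$ on $\Omega$ and vanishes elsewhere. The basic model is
$$\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad X_\Omega=Y_\Omega, \tag{1.1}$$
and its standard convex relaxation [2] uses the nuclear norm:
$$\nu=\min_X\ \|X\|_*\quad\text{s.t.}\quad X_\Omega=Y_\Omega. \tag{1.2}$$

Wang, Lai, Lu, Fan, Davulcu and Ye [13] proposed two greedy methods for this task. Each iteration forms a rank-one matrix from the top singular vectors of the observed residual. OR1MP then refits the weights of all rank-one matrices found so far. EOR1MP saves memory by refitting only two weights. In both cases the residual on $\Omega$ tends to zero linearly, for every $\Omega$ and every $Y$.

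The predictions, however, lie outside $\Omega$, and neither method has a penalty or a constraint that limits them. We therefore study the *growth factor* $\|\hat Y_k\|_*/\nu$, where $\hat Y_k$ is the output after $k$ iterations. The nuclear norm bounds every predicted entry, and it also governs distribution-free generalization bounds for matrix completion [10].

### 1.1. Related Works

OR1MP is orthogonal matching pursuit [9] for the dictionary of rank-one matrices. EOR1MP corresponds to Temlyakov's greedy algorithm with free relaxation [12]. The classical theory of such methods concerns the residual [1, 3]. Wang et al. [13, §5] also bound the error of the whole matrix under a restricted isometry condition, but entry sampling violates this condition as soon as one entry is missing. Yao and Kwok [15] extend the pursuit to other losses, and Khanna et al. [6] give approximation guarantees for a method with a larger refitting step. Conditional gradient methods [4, 5, 16] control the nuclear norm through an explicit radius or penalty.

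Less is known about the size of unconstrained iterates. Locatello et al. [7] prove a sublinear rate in which a bound on the atomic norm of the iterates appears as a parameter. The closest work is by Siegel and Xu [11, Proposition 1]. They give an abstract dictionary for which the third orthogonal greedy iterate has arbitrarily large atomic norm. The selections in that example maximize the signed correlation; at its second step, another atom has a larger correlation in absolute value (see (65) in the arXiv version). When absolute correlations are maximized, as they are here, our Theorem 2.1 bounds the ratio for the third iterate by $7$. That theorem is an analogue of Wilkinson's growth bound for Gaussian elimination [14], from which we borrow the name. We know of no earlier growth estimates for OR1MP or EOR1MP.

Our results are the following.

- The worst-case growth factor of OR1MP after $k$ iterations is exactly $2^k-1$.
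- OR1MP can predict an entry of size $e^{cn}$ for a bounded rank-one $n\times(2n-1)$ matrix that is the unique solution of both (1.1) and (1.2). The example does not depend on tie-breaking, and such examples exist on sparse random patterns.
- The growth factor of EOR1MP is $O(n^5)$ at every iteration, and it can be as large as $n^{1/2-o(1)}$. In the worst case, the cheaper algorithm is thus exponentially better behaved.
- A clipped version of EOR1MP has the same convergence guarantee and worst-case growth factor $\Theta(\log n)$. It has no additional parameter.

### 1.2. Notations and Organization

We assume $n\le m$ and $Y_\Omega\ne0$. The Frobenius and spectral norms are $\|\cdot\|$ and $\|\cdot\|_2$. A singular value is *simple* if it has multiplicity one.

Start from $X_0=0$. Iteration $k$ takes a pair $(u_k,v_k)$ of top unit singular vectors of $R_k=Y_\Omega-X_{k-1}$, and sets
$$M_k=u_kv_k^T,\qquad \hat Y_k=\sum_{i\le k}\theta_i^kM_i,\qquad X_k=(\hat Y_k)_\Omega .$$
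OR1MP chooses $\theta^k\in\mathbb R^k$ to minimize $\|Y_\Omega-X_k\|$. EOR1MP minimizes the same quantity over $\theta^k=(\alpha_k\theta^{k-1},\beta_k)$ with $\alpha_k,\beta_k\in\mathbb R$. A run terminates when the residual is zero.

In both algorithms, $R_k$ is orthogonal to $X_{k-1}$ but not to $M_k$. In OR1MP it is also orthogonal to $M_1,\dots,M_{k-1}$. Hence the weights are unique, and OR1MP terminates within $|\Omega|$ iterations. Put
$$\sigma_k=\|R_k\|_2,\qquad \rho_k=\|R_k\|^2,\qquad \Delta_k=\rho_k-\rho_{k+1}.$$
Comparing $X_k$ with the candidate $X_{k-1}+\sigma_k(M_k)_\Omega$ gives the linear rate of [13]:
$$\Delta_k\ge\sigma_k^2\ge\rho_k/n. \tag{1.3}$$
Let $\nu(A)=\min\{\|B\|_*:B_\Omega=A_\Omega\}$. This is a seminorm with $\nu(Y)=\nu$, and
$$\|A_\Omega\|\le\nu(A)\le\sqrt n\,\|A_\Omega\|,\qquad |\langle R_k,A\rangle|\le\sigma_k\,\nu(A). \tag{1.4}$$

Section 2 determines the growth factor of OR1MP in terms of $k$, and Section 3 proves exponential growth in the dimension. Section 4 treats EOR1MP, Section 5 treats the clipped algorithm, and Section 6 concludes. The Appendix contains a perturbation argument used in Sections 3 and 4.

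## 2. Growth Factor of Orthogonal Rank-One Matrix Pursuit

We begin with a bound that does not involve the dimension.

**Theorem 2.1.** *Every run of OR1MP satisfies*
$$\|\hat Y_k\|_*\le\|\theta^k\|_1\le(2^k-1)\,\nu .$$
*For each $k$, the supremum of $\|\hat Y_k\|_*/\nu$ over all instances and runs is $2^k-1$.*

The upper bound rests on the triangular structure of the correlations $\langle R_j,M_i\rangle$.

**Property 2.2.** *If $Z=\sum_{i\le k}\eta_iM_i$ satisfies $|\langle R_j,Z\rangle|\le b\,\sigma_j$ for all $j\le k$, then $\|\eta\|_1\le(2^k-1)b$.*

*Proof.* The number $\langle R_j,M_i\rangle$ is $0$ for $i<j$, equals $\sigma_j$ for $i=j$, and has modulus at most $\sigma_j$ for $i>j$. Thus $|\eta_j|\le b+\sum_{i>j}|\eta_i|$. Downward induction gives $|\eta_j|\le2^{k-j}b$. ∎

A first consequence, needed in Section 3, is that the output hardly moves once the residual is small enough.

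**Property 2.3.** *For $k\ge K$, we have $\|\hat Y_k-\hat Y_K\|_*\le2^{|\Omega|}\sqrt n\,\|R_{K+1}\|$.*

*Proof.* Let $Z=\hat Y_k-\hat Y_K$. Then $Z_\Omega$ is an orthogonal projection of $R_{K+1}$. By (1.4), Property 2.2 applies with $b=\sqrt n\|R_{K+1}\|$. ∎

*Proof of Theorem 2.1.* For $j\le k$, orthogonality gives
$$0\le\langle R_j,\hat Y_k\rangle=\rho_j-\rho_{k+1}\le\rho_j=\langle R_j,Y\rangle\le\sigma_j\nu,$$
the last two steps being the usual estimate of [3]. Property 2.2 gives the upper bound. This argument applies to any dictionary.

For sharpness, let $Y$ be the square all-ones matrix and let $\Omega$ be the diagonal, so $\nu=n$. Divide the indices into blocks $B_1,\dots,B_k$ with $|B_j|=T^j$, where $T$ is even. Fix $1<a<2$ and put
$$A_j=a^{k-j}\ (j\le k),\qquad A_{k+1}=0,\qquad p_j=A_j-A_{j+1},\qquad \lambda_j=p_jT^{-j}.$$
Let $w$ equal $\sqrt{\lambda_j}$ on $B_j$. Let $h_j$ be supported on $B_j$, with half of its entries there equal to $T^{-j/2}$ and half equal to $-T^{-j/2}$. We claim that, for large $T$,
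$$M_1=ww^T/A_1,\qquad M_{j+1}=-h_jh_j^T\quad(j<k)$$
is a valid run.

The first choice is valid because $R_1=I$. After $j$ iterations the diagonal residual vanishes on $B_1,\dots,B_{j-1}$. On $B_i$ with $i\ge j$ it equals $1-c_j\lambda_i$, where $c_j=A_j/\sum_{i\ge j}p_i\lambda_i$. For $j<k$ and $T\to\infty$,
$$c_j\lambda_j\to\frac a{a-1}>2,\qquad c_j\lambda_i\to0\quad(i>j).$$
So the residual has its largest modulus on $B_j$ and is negative there. This proves the claim.

Since $c_k=T^k$, the final weights are $\theta_1^k=T^kA_1$ and $\theta_{j+1}^k=T^kp_j-T^j$. The vectors $w,h_1,\dots,h_{k-1}$ are orthogonal, so
$$\|\hat Y_k\|_*/\nu=\|\theta^k\|_1/n\to2a^{k-1}-1\qquad(T\to\infty).$$
Now let $a\uparrow2$. ∎

## 3. Exponential Growth on Exactly Recoverable Matrices

The example above has exponentially large dimension, relies on ties, and does not determine $Y$. In this section we remove all three features. We regard $\Omega$ as a bipartite graph on the rows and columns.

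**Definition 3.1.** A *tree instance* with $n$ rows consists of a rank-one matrix $Y\in(0,1]^{n\times(2n-1)}$ and a spanning tree $\Omega$ of maximum degree at most $4$, such that $Y$ is the unique solution of both (1.1) and (1.2).

A tree instance has $|\Omega|=3n-2$ and $\nu=\|Y\|\le2n$.

**Theorem 3.2.** *There are absolute constants $c_0>0$ and $n_0$ with the following property. For every sufficiently large multiple $n$ of $n_0$, there are a tree instance with $n$ rows and an index $K\le n$ such that every run of OR1MP satisfies*
$$\hat Y_k(1,2)\ge e^{c_0n}$$
*for all $k\ge K$, up to and including termination. The top singular values of $R_1,\dots,R_K$ are simple.*

Together with Theorem 2.1, this shows that the worst-case growth factor with at most $d$ observations is $2^{\Theta(d)}$.

We first build a run with controlled ties on a diagonal pattern. There the data and residuals are vectors $y,r_k\in\mathbb R^n$. Any unit vector supported on
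$$S_k=\{i:|r_k(i)|=\|r_k\|_\infty\}$$
is a top left singular vector.

**Definition 3.3.** A *scheme* is a run of $K$ iterations of OR1MP or EOR1MP on diagonal data $y\in(0,1]^n$, together with a partition of the indices into groups $G_0,G_1,\dots$, on each of which $y$ is constant. We require the following.

1. Each $u_k$ is nonnegative with support exactly $S_k$, and $S_1=G_0$.
2. Each later iteration is a *single step*, meaning $|S_k|=1$, or a *link*, meaning $S_k=\{i\}\cup G_t$ with $i\in G_0$, $t\ge1$ and $r_k(i)>0$.
3. Each $G_t$ with $t\ge1$ occurs in exactly one link and meets no other $S_k$. Each $i\in G_0$ occurs in at most one link.

The next property, proved in the Appendix, turns a scheme into a run without ties.

**Property 3.4.** *For every scheme and every $\eta>0$, there is a tree instance with $n$ rows on which the same algorithm behaves as follows. The top singular values of $R_1,\dots,R_K$ are simple, and $\hat Y_K$ and $R_{K+1}$ are within $\eta$ of those of the scheme, padded with zero columns.*

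In our scheme, the first basis matrix has a geometrically decaying diagonal. The links then reshape the residual. Finally, single steps absorb the large entries of that diagonal one at a time, so the first weight is refitted on smaller and smaller entries.

Set
$$q=\frac89,\qquad\kappa=\frac9{10},\qquad\Gamma=\frac{1-q^2}{1-q\kappa}=\frac{85}{81}.$$
Let $P$ be a large absolute integer constant, let $\ell\ge1$, and put $L=\ell+P$. All implied constants below are absolute. Define
$$\lambda_j=q^j,\qquad g_j=\begin{cases}\kappa^j,&j\le\ell,\\ \Gamma(\kappa/q)^{\ell+1}q^j,&j>\ell,\end{cases}\qquad b_j=\lambda_j+\frac{g_j}P .$$
Note that $0<g_j\le\Gamma\kappa^j$.

Take $G_0=\{1,\dots,L\}$ with $y=1$ on $G_0$. Take groups $G_1,\dots,G_L$ of size $P$, with $y=s_j$ on $G_j$. The levels $s_j$ are chosen below. Thus $n=(P+1)L$. Put
$$\tau_j=\frac{1-b_j}{s_j},\qquad\omega_j=\frac P{P+\tau_j^2}.$$
The diagonals of the basis matrices will be positive multiples of
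$$\lambda=\sum_{j\le L}\lambda_je_j;\qquad\tau_Le_L+\mathbf 1_{G_L},\ \dots,\ \tau_1e_1+\mathbf 1_{G_1};\qquad-e_1,\ \dots,\ -e_\ell, \tag{3.1}$$
in this order.

Consider the least squares fit on an initial segment of (3.1), and let $c$ be the coefficient of $\lambda$. Given $c$, the problem separates over the sets $\{j\}\cup G_j$. The residual $r$ is as follows.

- Before the link at $j$, we have $r(j)=1-c\lambda_j$ and $r=s_j$ on $G_j$.
- After that link, $r(j)=\omega_j(b_j-c\lambda_j)$ and $r=-\tau_jr(j)/P$ on $G_j$.
- After the single step at $j$, the residual vanishes on $\{j\}\cup G_j$.

The value of $c$ is determined by $\sum_j\lambda_jr(j)=0$. Just before the link at $i$, it is therefore
$$c_i=1+\frac{\sum_{j\le i}\lambda_j(1-\lambda_j)+P^{-1}\sum_{i<j\le L}\omega_j\lambda_jg_j}{\sum_{j\le i}\lambda_j^2+\sum_{i<j\le L}\omega_j\lambda_j^2}. \tag{3.2}$$
This involves only the levels $s_j$ with $j>i$. So we may define $s_i=1-c_i\lambda_i$ for $i=L,\dots,1$ in turn.

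**Property 3.5.** *For large $P$, we have $\tau_i\in[1/2,2]$ and $0<s_1<\dots<s_L<1$. Just before the link at $i$, the largest modulus of the residual is $s_i$, and it is attained exactly on $\{i\}\cup G_i$.*

*Proof.* Suppose $\tau_j\in[1/2,2]$ for $j>i$, so that $\omega_j=1-O(1/P)$. Write $x=\lambda_i$. Since $L\ge P$, summing the geometric series in (3.2) gives $c_i=\bar c_i+O(1/P)$ and $s_i=\bar s_i+O(1/P)$, where
$$\bar c_i=1+\frac{(1-x)(1-qx)}q,\qquad\bar s_i=1-\bar c_ix=(1-x)\Big(1-\frac{x(1-qx)}q\Big).$$
As $x(1-qx)/q\le1/(4q^2)<1/3$, we have
$$\tfrac2{27}\le\tfrac23(1-x)\le\bar s_i\le1-x. \tag{3.3}$$
Hence $s_i>0$ and $\tau_i=(1-x)/\bar s_i+O(1/P)\in[1/2,2]$. This closes the induction. Also $s_i<1$, because $c_i>1$.

For $i\ge2$,
$$\bar c_{i-1}-q\bar c_i=(1-q)\bar c_i-\frac{1-q^2}{q^2}x(1-x)\ge\frac19-\frac{17}{256}>0 .$$
So $c_{i-1}>qc_i$ for large $P$, which means $s_{i-1}<s_i$. In particular, the residual on each $G_j$ with $j<i$ is smaller than $s_i$.

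For an index $j<i$, we have $1-c_iq\le r(j)<s_i$. The lower bound exceeds $-s_i$, because
$$\bar c_i(q+x)=1+q+\frac{1-q^2}q\,x(1-x)-x^2(1-x)\le\frac{17}9+\frac{17}{288}<2 .$$
For $i<j\le L$, (3.3) gives
$$|r(j)|\le(\bar c_i-1)x+O(1/P)=1-x-\bar s_i+O(1/P)\le\bar s_i/2+O(1/P)<s_i .$$
The residual on $G_j$ is smaller still. ∎

**Property 3.6.** *For large $P$ and $1\le i\le\ell$, just before the single step at $i$ the residual has its largest modulus only at $i$, and $r(i)<0$. After the single step at $\ell$, the residual is zero and*
$$c=1+\frac\Gamma P\Big(\frac{81}{80}\Big)^{\ell+1}.$$

*Proof.* Suppose all links and the single steps at $1,\dots,i-1$ have been made, where $i\le\ell+1$. Then $c=1+\gamma_i/P$, with
$$\gamma_i=\frac{\sum_{j=i}^L\omega_j\lambda_jg_j}{\sum_{j=i}^L\omega_j\lambda_j^2},\qquad P\,r(j)=\omega_j(g_j-\gamma_i\lambda_j)\quad(i\le j\le L).$$
For $j>\ell$, the ratio $g_j/\lambda_j$ equals $\Gamma(81/80)^{\ell+1}$. Taking $i=\ell+1$ proves the last assertion.

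Now let $i\le\ell$. The definition of $g$ gives $\sum_{j=i}^\infty\lambda_jg_j=(q\kappa)^i/(1-q\kappa)$. Truncating at $L$ and inserting the weights $\omega_j$ changes this sum, and also $\sum_{j=i}^\infty\lambda_j^2$, by a factor $1+O(1/P)$. Hence $\gamma_i=\Gamma(\kappa/q)^i(1+O(1/P))$, and
$$P\kappa^{-i}r(j)=O(1/P)+\begin{cases}-\frac4{81},&j=i,\\[2pt] (\kappa^t-q^t)-\frac4{81}q^t,&j=i+t\le\ell,\ t\ge1,\\[2pt] \Gamma q^{j-\ell-1}(\kappa^t-q^t),&j>\ell,\ t=\ell+1-i.\end{cases}$$
For every integer $t\ge1$,
$$0\le\kappa^t-q^t\le\frac{t\kappa^{t-1}}{90}\le\frac{10\kappa^9}{90}<\frac4{90}.$$
So the second and third expressions have modulus at most $\frac{17}{18}\cdot\frac4{81}$. The residual on $G_j$ has modulus at most $2|r(j)|/P$. The claim follows for large $P$. ∎

*Proof of Theorem 3.2.* Fix $P$ as above and let $n_0=P+1$. By Properties 3.5 and 3.6, the sequence (3.1) defines a scheme with $K=1+L+\ell\le n$ and zero final residual. Only its first basis matrix has a nonzero $(1,2)$ entry. Its output therefore has
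$$\hat Y_K(1,2)=c\sqrt{\lambda_1\lambda_2}\ge\frac{q^{3/2}}P\Big(\frac{81}{80}\Big)^{\ell},\qquad \ell=\frac n{P+1}-P.$$
Apply Property 3.4 with $\eta=2^{-3n}/\sqrt n$. By Property 2.3, the $(1,2)$ entry of every $\hat Y_k$ with $k\ge K$ is within $2$ of that of the scheme. ∎

The phenomenon also occurs on typical sparse patterns, for suitable data.

**Corollary 3.7.** *There are absolute constants $c,p_0>0$ such that the following holds. Let each entry of an $N\times N$ matrix be observed independently with probability $p$, where $64\ln N/N\le p\le p_0$. With probability at least $1-1/N$, there is a rank-one $Y\in[0,1]^{N\times N}$, depending on $\Omega$, that is the unique solution of (1.2) and for which the final output of OR1MP has an entry at least $e^{c/p}$.*

*Proof.* Take a tree from Theorem 3.2 with between $1/(2p)$ and $1/p$ vertices. It suffices to find it as an induced subgraph of $\Omega$, respecting the two sides. We then pad $Y$ with zeros, and the run stays inside the corresponding submatrix. The certificate for (1.2) in the Appendix remains valid after padding.

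Root the tree. For each tree vertex $a$, sample an independent list of $N$ Bernoulli$(p)$ marks, indexed by the opposite side. Place the vertices one at a time, parents first, starting anywhere. When $a$ is placed, its list determines its edges to all unused vertices. Place each child at the first unused vertex whose only placed neighbor is its parent. Each placement depends only on lists already used, so sampling the remaining edges independently gives $\Omega$ the correct distribution.

Let $F_a$ be the set of vertices marked by the list of $a$ and by no other list. Its size is binomial with mean at least $Np(1-p)^{1/p}\ge Np/4$. By Chernoff's bound, all $F_a$ have at least five elements, except with probability $Ne^{-Np/32}\le1/N$. A vertex of $F_a$ can be used only by the root or by a child of $a$. Since $a$ has at most four children, every placement succeeds. ∎

**Remark 3.8.** By continuity and Property 2.3, the growth in Theorem 3.2 persists on an open set of data. The set that our proof provides is extremely small. We make no claim about typical data.

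## 4. Growth Analysis of the Economic Algorithm

In EOR1MP the first weight is multiplied by $\alpha_2\alpha_3\cdots\alpha_k$, and these factors may exceed one. Nevertheless, the growth is only polynomial.

**Theorem 4.1.** *(a) There is an absolute constant $C$ such that every run of EOR1MP satisfies*
$$\|\hat Y_k\|_*\le\|\theta^k\|_1\le Cn^5\nu\qquad\text{for all }k.$$
*If the run does not terminate, then $\hat Y_k$ converges to a completion of $Y_\Omega$.*

*(b) For every $\delta>0$ and all large $n$, there are a tree instance with $n$ rows and an index $K\le n$ such that every run of EOR1MP has $\hat Y_K(1,2)\ge n^{3/2-\delta}$. In particular, $\|\hat Y_K\|_*\ge\frac12n^{1/2-\delta}\nu$.*

For part (a), we compare the weights with $a_k=\nu(X_k)$, which depends only on observed entries.

**Property 4.2.** *We have $\beta_k=\Delta_k/\sigma_k$ and $\|\theta^k\|_1\le a_k\prod_{j\le k}(1+\beta_j/a_j)$.*

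*Proof.* Since $R_{k+1}\perp X_k-X_{k-1}$ and $R_k\perp X_{k-1}$,
$$\Delta_k=\|X_k-X_{k-1}\|^2=\langle R_k,X_k-X_{k-1}\rangle=\beta_k\sigma_k .$$
The triangle inequality for $\nu(\cdot)$ gives $|\alpha_k|a_{k-1}\le a_k+\beta_k$. Also $\|\theta^k\|_1=|\alpha_k|\|\theta^{k-1}\|_1+\beta_k$. For $k\ge2$ it follows that
$$1+\frac{\|\theta^k\|_1}{a_k}\le\Big(1+\frac{\beta_k}{a_k}\Big)\Big(1+\frac{\|\theta^{k-1}\|_1}{a_{k-1}}\Big).$$
Iterate this inequality and use $\|\theta^1\|_1=\beta_1$. ∎

Every earlier residual gives a lower bound on $a_k$. The next property combines these bounds.

**Property 4.3.** *Let $\mu_k=\min_{j\le k}\sigma_j$ and $W_k=\sum_{j\le k}\Delta_j/\mu_j^2$, with $W_0=0$. Then*
$$\frac{\beta_k}{a_k}\le4\,\frac{W_k-W_{k-1}}{W_k}.$$

*Proof.* For $j\le k$, (1.4) gives
$$\sigma_ja_k\ge\langle R_j,X_k\rangle=\langle R_j,R_j-R_{k+1}\rangle\ge\tfrac12(\rho_j-\rho_{k+1}).$$
As $\rho_j$ decreases, we also have $\mu_ja_k\ge\frac12(\rho_j-\rho_{k+1})$. Thus $1/\mu_j\le\min(1/\mu_k,2a_k/t)$ for every $t$ in the interval $(\rho_{j+1}-\rho_{k+1},\,\rho_j-\rho_{k+1}]$. These intervals are disjoint and have lengths $\Delta_j$. Therefore
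$$W_k\le\int_0^\infty\min\Big(\frac1{\mu_k},\frac{2a_k}t\Big)^2dt=\frac{4a_k}{\mu_k}.$$
Combine this with $\beta_k\le\Delta_k/\mu_k$. ∎

For part (b), we need one estimate on a sum. Let $f(x)=x(1-x)$ for $0\le x\le2$, and $f(x)=-2$ for $x>2$.

**Property 4.4.** *For $1<p<3/2$, there are an integer $h\ge2$ and $0<\varepsilon\le1$ such that, for all $n$,*
$$\sum_{i=1}^nf\big(c\,(i+h)^{-p}\big)\ge1\qquad\text{whenever }h^p\le c\le\varepsilon n^p .$$

*Proof.* With $\gamma=1/p>2/3$,
$$I:=\int_0^\infty f(t^{-p})\,dt=\int_0^2(1-2x)x^{-\gamma}dx=\frac{2^{1-\gamma}(3\gamma-2)}{(1-\gamma)(2-\gamma)}>0 .$$
The function $t\mapsto f(ct^{-p})$ has total variation $5/2$. Its sum over the positive integers is therefore at least $Ic^\gamma-5/2$. The terms with $t\le h$ are nonpositive. The terms with $t>n+h$ sum to at most
$$\frac{cn^{1-p}}{p-1}\le\frac{c^\gamma\varepsilon^{1-\gamma}}{p-1}.$$
Choose $\varepsilon$ with $\varepsilon^{1-\gamma}\le(p-1)I/2$, and choose $h\ge7/I$. ∎

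*Proof of Theorem 4.1.* (a) The case $n=1$ ends in one iteration, so let $n\ge2$. Normalize $\rho_1=1$. Then $\nu\ge1$ and $a_k\le\sqrt n$.

Let $K$ be the last index with $\rho_K>1/n$. By (1.3), $W_1\ge1$ and $\mu_j^2\ge\rho_j/n$. Hence
$$W_K\le n\sum_{j\le K}\Delta_j/\rho_j\le n(1+\ln n).$$
Property 4.3 gives $\sum_{k\le K}\beta_k/a_k\le4+4\ln W_K$. For $k>K$ we have $a_k\ge\|X_k\|=\sqrt{1-\rho_{k+1}}\ge1/\sqrt2$, and
$$\sum_{k>K}\beta_k\le\sqrt n\sum_{k>K}\frac{\Delta_k}{\sqrt{\rho_k}}\le2\sqrt{n\rho_{K+1}}\le2 .$$
Property 4.2 now yields $\|\theta^k\|_1\le e^7n^{9/2}(1+\ln n)^4\le Cn^5\nu$.

For $k\ge2$, we have $|\alpha_k-1|\,\|X_{k-1}\|\le\sqrt{\Delta_k}+\beta_k\le2\beta_k$ and $\|X_{k-1}\|\ge\|X_1\|>0$. So the increments $(\alpha_k-1)\hat Y_{k-1}+\beta_kM_k$ are absolutely summable. The limit is a completion by (1.3).

(b) Fix $\max(1,3/2-\delta)<p<3/2$, and take $h,\varepsilon$ from Property 4.4. Choose numbers $\lambda_i$ that are algebraically independent over $\mathbb Q$ and very close to $(i+h)^{-p}$. Then $\max_i\lambda_i<h^{-p}$, and $\sum_if(c\lambda_i)>0$ for all $c\in[h^p,\varepsilon n^p]$.

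Run EOR1MP on the diagonal data $y=\mathbf 1$, with $u_1$ proportional to $(\sqrt{\lambda_i})_i$. Let $x$ be the current fitted diagonal, and let $c$ be the current coefficient of $\lambda$. Write $c_t$ for its value after iteration $t$. Initially,
$$x=c_1\lambda,\qquad c_1=\sum_i\lambda_i\Big/\sum_i\lambda_i^2>h^p.$$
A single step at $j$ sets $x(j)=1$. It multiplies $c$ and all other coordinates by
$$\alpha=\sum_{i\ne j}x(i)\Big/\sum_{i\ne j}x(i)^2. \tag{4.1}$$
In particular, $x$ stays positive, and $x(i)=c\lambda_i$ until $i$ is first selected by a single step.

We claim that, as long as $c\le\varepsilon n^p$, the next iteration is a single step at a coordinate with $x(j)>2$, and it has $\alpha>1$. Assume this for the earlier steps. Then every previously selected $i$ has $c\lambda_i>2$. If all $x(i)\le2$, orthogonality of the fit and the residual would give
$$0=\sum_ix(i)(1-x(i))\ge\sum_if(c\lambda_i)>0 .$$
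Thus $\max x>2$. Since $x>0$, the modulus of $\mathbf 1-x$ is largest exactly where $x$ is largest.

This maximum is unique. A coordinate last selected at iteration $t$ has value $c/c_t$, and the numbers $c_t$ are strictly increasing. So a tie would require $c_t\lambda_i=1$ for an unselected $i$. By (4.1), for the given selection sequence, $c_t$ is a rational function of $\lambda$ over $\mathbb Q$ that is symmetric in the unselected coordinates. At least two coordinates are unselected, namely $n-1$ and $n$, since $c\lambda_{n-1},c\lambda_n\le2$. Algebraic independence would make $c_t\lambda_i=1$ an identity. Symmetry would then force two different $\lambda_i$ to be equal, which is impossible.

Finally, $\sum_{i\ne j}x(i)(1-x(i))=x(j)(x(j)-1)>0$, so $\alpha>1$. This proves the claim.

Each of these iterations has $\sigma_k\ge1$, and $\rho_1=n$. By (1.3), $c$ must exceed $\varepsilon n^p$ at some first iteration $K\le n$. We obtain a scheme with one group whose output has $(1,2)$ entry
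$$c_K\sqrt{\lambda_1\lambda_2}\ge\varepsilon(h+3)^{-p}n^p.$$
Property 3.4 completes the proof. ∎

## 5. A Clipped Economic Algorithm and Its Growth Analysis

The example in Section 4 works by repeatedly choosing $\alpha_k>1$. We now forbid this. A two-weight search of a similar kind, with a nuclear norm penalty added, appears in [16]. Here no penalty is used, and the storage is that of EOR1MP.

> **Algorithm 1. Clipped Economic Rank-One Matrix Pursuit**
>
> **Input:** $Y_\Omega$. **Initialize:** $X_0=0$ and $k=1$.
>
> **Repeat**
>
> - **Step 1:** Form $M_k$ from a top singular pair of $R_k=Y_\Omega-X_{k-1}$.
> - **Step 2:** Choose $(\alpha_k,\beta_k)$ to minimize $\|Y_\Omega-\alpha X_{k-1}-\beta(M_k)_\Omega\|$ over $0\le\alpha\le1$ and $\beta\ge0$.
> - **Step 3:** Put $\theta^k=(\alpha_k\theta^{k-1},\beta_k)$ and $X_k=\alpha_kX_{k-1}+\beta_k(M_k)_\Omega$. Increase $k$.
>
> **Until** the desired rank or residual is reached. **Output:** the last $\hat Y_k$.

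**Theorem 5.1.** *(a) Algorithm 1 satisfies, for every $k$,*
$$\|R_{k+1}\|\le(1-1/n)^{k/2}\|Y_\Omega\|,\qquad\|\hat Y_k\|_*\le(3+\ln n)\,\nu .$$

*(b) For every $K\ge1$ and $n=2\cdot486^K$, there is an $n\times n$ instance of rank two on which Algorithm 1, OR1MP and EOR1MP all terminate after $K$ iterations, with $\|\hat Y_K\|_*\ge K\nu/(3\sqrt2)$.*

Clipping destroys orthogonality, but it leaves two inequalities that suffice.

**Property 5.2.** *Algorithm 1 satisfies $\rho_k\le\sigma_k\nu$ and $\beta_k\le\Delta_k/\sigma_k+(1-\alpha_k)\nu$.*

*Proof.* The matrix $X_k$ is the projection of $Y_\Omega$ onto a closed convex set that contains $0$ and $X_{k-1}$. With $D=X_k-X_{k-1}$, we therefore have $\langle R_{k+1},X_k\rangle\ge0$ and $\langle R_{k+1},D\rangle\ge0$. Both terms on the left of
$$\rho_k+\langle R_k,X_{k-1}\rangle=\langle R_k,Y\rangle\le\sigma_k\nu$$
are thus nonnegative, so each is at most $\sigma_k\nu$. It follows that
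$$\Delta_k=\langle R_k+R_{k+1},D\rangle\ge\langle R_k,D\rangle\ge\beta_k\sigma_k-(1-\alpha_k)\sigma_k\nu .\qquad∎$$

*Proof of Theorem 5.1.* (a) The pair $(1,\sigma_k)$ is feasible in Step 2. So (1.3) still holds, and it gives the rate. By Property 5.2,
$$\|\theta^k\|_1-\nu\le\alpha_k\big(\|\theta^{k-1}\|_1-\nu\big)+\Delta_k/\sigma_k .$$
Since $0\le\alpha_k\le1$, we get $\|\theta^k\|_1\le\nu+\sum_{j\le k}\Delta_j/\sigma_j$. We sum relative decrements, as in the analysis of greedy set cover and of sparse approximation [8]. Using $1/\sigma_j\le\min(\sqrt{n/\rho_j},\nu/\rho_j)$ and $\rho_1\le\nu^2$,
$$\sum_j\frac{\Delta_j}{\sigma_j}\le\int_0^{\nu^2}\min\Big(\sqrt{\frac nt},\frac\nu t\Big)dt=(2+\ln n)\nu .$$

(b) Index both rows and columns by
$$i=\big(a,(\xi_l,\epsilon_l,t_l)_{l\le K}\big),\qquad a\in\{1,2\},\quad\xi_l\in\mathbb Z_3,\quad\epsilon_l\in\{\pm1\},\quad t_l\in\mathbb Z_3^4 .$$
Let $H=\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ and $Y(i,i')=H(a,a')$. Then $\nu\le\|Y\|_*=\sqrt2\,n$. Let $E_k$ consist of the pairs $(i,i')$ such that

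- $\xi_k=\xi_k'=0$ and $\epsilon_k\epsilon_k'=H(a,a')$;
- $\xi_l\ne\xi_l'$ for all $l\ne k$;
- $t_l$ and $t_l'$ differ in all four coordinates, for all $l\le k$.

These sets are disjoint. Put $\Omega=\bigcup_kE_k$ and $Y_k=Y_{E_k}$. Define $w_k(i)=\epsilon_k$ if $\xi_k=0$, and $w_k(i)=0$ otherwise. The vectors $w_k$ are orthogonal, $\|w_k\|^2=n/3$, and $(w_kw_k^T)_\Omega=Y_k$.

On $\{\xi_k=0\}$, the symmetric relation $E_k$ is regular of degree $d_k=2\cdot4^{K-1}16^k81^{K-k}$. Its adjacency matrix is a Kronecker product. The factors are all-ones matrices, adjacency matrices of a triangle, and the $4\times4$ matrix with entries $(1+\epsilon\epsilon'H(a,a'))/2$. The last factor has singular values $2,\sqrt2,\sqrt2,0$. Hence the second singular value of the product is at most $d_k/\sqrt2$.

The matrix $Y_k$ is this adjacency matrix conjugated by $\operatorname{diag}(w_k)$. So $Y_kw_k=d_kw_k$, and $Y_k$ has norm at most $d_k/\sqrt2$ on $w_k^\perp$. For $l\ne k$ we have $Y_lw_k=0$, because the entries of $Y_l$ do not depend on $\epsilon_k'$. Since
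$$\frac{d_k}{\sqrt2}+\sum_{l>k}d_l<\Big(\frac1{\sqrt2}+\frac{16}{65}\Big)d_k<d_k,$$
the matrix $\sum_{l\ge k}Y_l$ has a simple top singular value, with singular vectors proportional to $w_k$.

By induction, all three algorithms have $R_k=\sum_{l\ge k}Y_l$ and $\hat Y_k=\sum_{l\le k}w_lw_l^T$. Indeed, this is the least squares fit on the whole span of the basis matrices, and it is reached with $\alpha_k=1$. Thus $R_{K+1}=0$ and $\|\hat Y_K\|_*=Kn/3$. ∎

## 6. Conclusion

Three weight updates with the same guarantee on the observed entries behave very differently on the unobserved ones. Worst-case growth is exponential for full refitting, polynomial for the economic update, and logarithmic for the clipped update. The bound $2^k-1$ is exact, and the logarithmic bound has the right order.

Some questions remain open. We have located the exponent for EOR1MP only between $1/2$ and $5$. We do not know whether OR1MP can reach growth $2^{cn^2}$ on dense $n\times n$ patterns. It would also be useful to know whether a small random perturbation of the data makes its growth polynomial with high probability.

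## Appendix A. Proof of Property 3.4

We add columns with very small entries, which select the desired vector at each tie. A star marks the quantities of the scheme, padded with zeros.

**The instances.** Form a tree $\mathcal T$ on $\{1,\dots,n\}$ as follows. Put a path through each group. For each link $\{i\}\cup G$, join $i$ to one vertex of $G$. Index the columns by the vertices and the edges of $\mathcal T$, and set
$$\Omega=\{(i,i):i\le n\}\cup\{(i,e):e\text{ is an edge of }\mathcal T,\ i\in e\}.$$
This is a spanning tree of maximum degree at most $4$. For a nonnegative vector $z$ indexed by the columns, define
$$x_i=\Big(z_i^2+\tfrac12\sum_{e\ni i}z_e^2\Big)^{1/2},\qquad Y(z)=xz^T .$$
The vector $z^*=(\sqrt y,0)$ gives the observed data of the scheme.

Suppose $z>0$. Then $Y(z)$ is the unique solution of (1.1), because nonzero entries on a spanning tree determine a rank-one matrix. For (1.2) we use a dual certificate, as in [2]. Let $Z$ be supported on $\Omega$, with
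$$Z(i,i)=z_i/x_i,\qquad Z(i,e)=z_e/(2x_i).$$
Then $Zz=x$ and $Z^Tx=z$. By the Perron–Frobenius theorem, $1$ is the simple top singular value of $Z$. Every completion $X$ satisfies
$$\|X\|_*\ge\langle Z,X\rangle=\|x\|^2=\|Y(z)\|_* .$$
Equality forces $X$ to be a multiple of $xz^T$, and hence $X=Y(z)$.

**One group.** Let $w$ be a positive unit vector on a group $G$, and suppose $z$ vanishes on the link edges meeting $G$. Let $A$ be the adjacency matrix of the path on $G$, with degrees $d_i$. Put $z_e=\epsilon$ on the path edges and $z_i=1+a_i\epsilon^2$ on $G$. The corresponding block $B$ of the observed data satisfies
$$BB^T=I+\epsilon^2Q+O(\epsilon^4),\qquad Q=A+\operatorname{diag}\big(4a_i+\tfrac32d_i\big).$$
Choose the $a_i$ so that $Qw=0$. By Perron–Frobenius, $0$ is the simple largest eigenvalue of $Q$. Thus, for small $\epsilon>0$, the top singular value of $B$ is simple. As $\epsilon\to0$, it tends to $1$ and its left vector tends to $w$. Multiplying these coordinates of $z$ by $\sqrt t$ replaces $B$ by $tB$.

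**The induction.** Call $z$ *$k$-simple* if the first $k$ residuals for $Y(z)$ are nonzero and have simple top singular values. This is an open condition. On the set where it holds, the first $k$ basis matrices, the weights and $R_{k+1}$ depend continuously on $z$.

For each $k\le K$, we construct a sequence of $k$-simple vectors $z^{(l)}\to z^*$ along which $M_j\to M_j^*$ for all $j\le k$. These vectors are positive on the groups, paths and link edges used in the first $k$ iterations, and they equal $z^*$ elsewhere. The weights and $R_{k+1}$ then converge too, because the least squares problems of the scheme are nonsingular.

For $k=1$, apply the one-group construction to $G_0$ with $w=u_1^*$, scaled to the level of $y$ on $G_0$. All other diagonal entries are strictly smaller. If iteration $k$ is a single step, then $R_k^*$ has a simple top singular value, and we keep a tail of the previous sequence.

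Now let iteration $k$ be a link $\{i\}\cup G$, with edge $e=\{i,g\}$. Let $s$ be the value of $y$ on $G$. Then $r_k(i)=s$, and
$$u_k^*=\cos\phi\;e_i+\sin\phi\;w,$$
where $0<\phi<\pi/2$ and $w$ is a positive unit vector on $G$. Since $G$ meets no earlier $S_j$, we can choose a compact interval $J\subset(0,\min_{j<k}\sigma_j^*)$ with $s$ in its interior. Modify $z^{(l)}$ on $G$ by the one-group construction, with $\epsilon=1/l$ and scale $t\in J$. Set $z_e=\zeta\ge0$.

For $\zeta=0$ and large $l$, the block $tB$ is a direct summand whose norm is too small to affect the first $k-1$ iterations. Apart from a zero column, we then have
$$R_k=R'\oplus tB,$$
with $R'$ independent of $t$. Both $R'$ and $B$ have simple top singular values. Denote their left vectors by $u'$ and $w'$. As $l\to\infty$,
$$\|R'\|_2\to s,\qquad\|B\|_2\to1,\qquad u'\to e_i,\qquad w'\to w .$$
For fixed large $l$ and small $\zeta$, compactness shows that the data remain $(k-1)$-simple for all $t\in J$. We verify three claims for such $l$ and $\zeta>0$.

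*Claim 1: both observed entries in column $e$ of $R_k$ are positive.* Put
$$f_j=\zeta^{-1}\big(R_j(i,e),R_j(g,e)\big)^T,\qquad\bar u_j=(u_j(i),u_j(g))^T.$$
Since $v_h=R_h^Tu_h/\sigma_h$, for $0\le j<k$ we have
$$f_{j+1}=\binom{x_i}{x_g}-\sum_{h\le j}\frac{\theta_h^j}{\sigma_h}\,\bar u_h\bar u_h^Tf_h .$$
Let $\zeta\to0$ and then $l\to\infty$. The coefficients in the sum converge, uniformly in $t$, to those of the scheme. There $u_h^*(g)=0$ for $h<k$, and
$$r_{j+1}(i)=y_i-\sum_{h\le j}\frac{\theta_h^{*j}}{\sigma_h^*}\,u_h^*(i)^2\,r_h(i).$$
Comparing the two recursions gives $f_k\to(s/\sqrt{y_i},\sqrt t)^T$. This proves the claim.

*Claim 2: the top singular value of $R_k$ is simple, and $u_k(i)u_k(g)>0$.* The support of $R_k$ is a forest, so changing signs of rows and columns makes $R_k$ nonnegative. By Perron–Frobenius, each component with an edge has a simple top singular value. Its singular vectors satisfy $u(a)R_k(a,b)v(b)>0$ on every edge $(a,b)$ of that component.

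By Claim 1, rows $i$ and $g$ lie in one component. If another component attained $\|R_k\|_2$, some top left singular vector would vanish at both $i$ and $g$. But as $\zeta\to0$, with $t$ varying in $J$, every limit of top left singular vectors is a unit vector in $\operatorname{span}(u',w')$. No such vector vanishes at both $i$ and $g$. So for small $\zeta$ the top singular value is simple. The sign assertion follows from Claim 1.

*Claim 3: $t$ can be chosen to give the required vector.* By Claim 2, we may take $u_k$ continuous in $t$. Put $a=\langle u_k,u'\rangle$ and $b=\langle u_k,w'\rangle$. As $\zeta\to0$, uniformly in $t$,
$$u_k=au'+bw'+o(1),\qquad ab\ge-o(1).$$
At the left endpoint of $J$ we have $a^2\to1$, and at the right endpoint $a^2\to0$. By the intermediate value theorem, we can choose $t$ with $a^2=\cos^2\phi$. Then
$$u_k=\pm(\cos\phi\;u'+\sin\phi\;w')+o(1).$$
Also $t\|B\|_2=\|R'\|_2+o(1)$, because a top singular vector of a direct sum can involve both summands only if their norms agree.

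Finally, choose $\zeta=\zeta_l\to0$ fast enough. Then $t\to s$, the earlier basis matrices still converge, and $u_k\to u_k^*$ up to sign. Since $v_k=R_k^Tu_k/\sigma_k$, we obtain $M_k\to M_k^*$. This completes the induction.

At $k=K$, every group has been used, so $z^{(l)}>0$. The entries of $Y(z^{(l)})$ are at most $1+o(1)$. Both algorithms commute with positive scaling, so dividing by a factor $1+o(1)$ gives the required tree instances. ∎
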